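# Limits on estimating Kullback–Leibler causal influence under information interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Díaz (2024) measures the causal influence of an exposure $A$ on an outcome $Y$ by comparing the law of $(A,Y)$ with its law after an information intervention. The Kullback–Leibler version of this measure is identified without positivity, and it marginalizes over the covariate $W$ for the sake of estimation. We study its minimax risk when $A$, $Y$ and $W$ have $k$, $\ell$ and $m$ levels, with $2\le k\le\ell$ and $m\ge2$, and their distribution is otherwise unrestricted. Let $V=\ell\min(k,m)^2+km$. Once the sample size $n$ exceeds $k\ell+V$ by a polylogarithmic factor, the minimax mean squared error is $(k\ell/n)^2+V/n$, up to factors polylogarithmic in $\ell m$ and subpolynomial in $k$. For fixed $k$ and $\ell$ its exact order is $m/(n\log m)$. The efficiency bound never exceeds $16k$, so it can understate the minimax risk by an arbitrarily large factor, even as $n\to\infty$. Marginalizing over $W$ can also make estimation polynomially harder. Finally, when $k=\ell$ is large, $m$ is a power of $k$ strictly between $k$ and $k^2$, and $n\ge k^4$, the risk is determined up to powers of $\log n$ by a Ruzsa–Szemerédi problem on induced matchings.

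## 1 Introduction

An information intervention leaves the exposure as it is, but sends the downstream variables a fresh draw from its distribution given the covariates. Díaz (2024) defines causal influence as a contrast between the joint laws of exposure and outcome before and after this intervention. No positivity assumption is needed for identification. He develops efficient estimators for a covariance contrast, and also proposes the Kullback–Leibler (KL) contrast, which applies to unordered variables and detects any change in the joint law.

Two statements in that paper concern estimation of the KL contrast. The remark after its Example 3 argues that comparing laws of $(A,Y)$ permits optimal estimators that would be unavailable if one compared laws of the complete data, as Janzing et al. (2013) do. The end of its section on path analysis states that efficient non-parametric estimation is possible, and leaves the construction to future work.

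In this article we determine how far these statements hold for discrete data, with no lower bound on the propensity score. At each fixed positive distribution, efficient estimation is easy and the efficiency bound is small. The minimax risk behaves very differently. For example, take binary $A$ and $Y$ and a covariate with $\sqrt n$ levels. The complete-data contrast can be estimated at rate $n^{-1/2}$, whereas the optimal rate for the marginal contrast is $n^{-1/4}(\log n)^{-1/2}$. We give nearly matching bounds for general alphabets. In one regime we also prove that the remaining gap is a question in extremal graph theory, by reductions in both directions.

The later work on Díaz's proposal that we know of concerns mean contrasts (e.g., Liu et al., 2024; Le et al., 2026). The closest minimax results are these.

- Zeng et al. (2024) show that, under positivity, the average treatment effect with an $m$-level covariate has risk $(m/n)^2+1/n$ up to logarithms.
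- Jiao et al. (2015) and Wu and Yang (2016) determine the minimax risk for entropy.
- Bu et al. (2018) and Han et al. (2016) study KL divergence when both distributions can be sampled. With $N$ cells and a density ratio at most $f$, the risk is $(Nf/n)^2+f/n$, up to logarithms and under side conditions. Without a bound on the ratio it is infinite.

In each finite rate above, the term polynomial in the number of cells decays as $n^{-2}$. In our problem there is no sample from the second distribution and no bound on the ratio. The risk is nevertheless finite, and the alphabet sizes enter polynomially in the coefficient of $1/n$. This resembles non-smooth functionals such as the $L_1$ distance (Jiao et al., 2018).

We use the moment-matching method of Lepski et al. (1999), in the form developed by Wu and Yang (2016). Ruzsa–Szemerédi graphs have been used for lower bounds in property testing (Fischer et al., 2002), including distribution testing (Fei, 2026). We know of no earlier link between these graphs and the risk of estimating a causal parameter.

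Section 2 introduces the model. Section 3 states the minimax results, and §4 gives the connection to induced matchings. Section 5 describes the estimators, and §6 discusses the scope of the results. The longer proofs are in the supplement.

## 2 Notation, data, and causal model

We observe $n$ independent copies of $(W,A,Y)\sim p$, where
$$W\in[m]=\{1,\dots,m\},\qquad A\in\{0,\dots,k-1\},\qquad Y\in\{0,\dots,\ell-1\}.$$
The data are generated by $W=f_W(U_W)$, $A=f_A(W,U_A)$ and $Y=f_Y(A,W,U_Y)$, with $U_A$ independent of $U_Y$ given $W$. This is the model of Díaz (2024) with the mediators absorbed into $f_Y$. It places no restriction on $p$.

Let $\underline A$ be a fresh draw from $p(a\mid W)$ and let $Y_S=f_Y(\underline A,W,U_Y)$. Given $W$, the variable $Y_S$ is independent of $A$ and is distributed as $Y$. Hence $(A,Y_S)$ has mass function
$$q(a,y)=\sum_w p(w)\,p(a\mid w)\,p(y\mid w).$$
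Sums over $w$ run over strata of positive probability. We call a pair $(a,y)$ a *cell*. Terms weighted by a zero probability are omitted.

**Definition 1 (KL causal influence; Díaz, 2024).** The KL causal influence and its minimax risk are
$$\kappa(p)=\sum_{a,y}p(a,y)\log\frac{p(a,y)}{q(a,y)},\qquad R_n=\inf_{\hat\kappa}\sup_p\mathsf E_p\{\hat\kappa-\kappa(p)\}^2 .$$

The corresponding complete-data contrast, between the laws of $(W,A,Y)$ and $(W,A,Y_S)$, is the conditional mutual information $\iota=I(A;Y\mid W)$. Both parameters are symmetric in $A$ and $Y$, so we take $2\le k\le\ell$. We also assume $m\ge2$. By data processing, $0\le\kappa\le\iota\le\log k$. Write
$$V=\ell\min(k,m)^2+km,\qquad \Lambda=\log(\ell m).$$
Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, are absolute unless stated otherwise.

**Lemma 1.** Let $u(a)=\sum_wp(a\mid w)$ and $v(y)=\sum_wp(y\mid w)$. Then $q(a,y)\ge p(a,y)^2$, and
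$$\sum_{a,y}\frac{p(a,y)^2}{q(a,y)}\le k,\qquad \sum_{a,y}p(a,y)\sqrt{\frac{u(a)+v(y)}{q(a,y)}}\le2m\sqrt\ell .$$

*Proof.* By Cauchy–Schwarz,
$$\frac{p(a,y)^2}{q(a,y)}\le\sum_wp(w)\frac{p(a,y\mid w)^2}{p(a\mid w)p(y\mid w)}.$$
The last fraction is at most $p(y\mid a,w)$, which gives the first two claims. Next, $q(a,y)\ge p(w)p(a\mid w)p(y\mid w)$ for every $w$. Since $\sum_au(a)\le m$, Cauchy–Schwarz gives
$$\sum_{a,y}p(a,y)\sqrt{\frac{u(a)}{q(a,y)}}\le\sum_w\sqrt{p(w)}\sum_{a,y}p(a,y\mid w)\sqrt{\frac{u(a)}{p(a\mid w)}\cdot\frac1{p(y\mid w)}}\le\sum_w\sqrt{p(w)\,m\ell}\le m\sqrt\ell .$$
The same sum with $v$ in place of $u$ is at most $m\sqrt k$. ∎

We use the following results of Wu and Yang (2016, Theorem 1 and Proposition 1). For the entropy $H$ of a distribution on $N$ points and $n\gtrsim N$,
$$\text{minimax risk}\asymp\Big(\frac N{n\log N}\Big)^2+\frac{\log^2N}n,\qquad \text{plug-in risk}\lesssim\Big(\frac Nn\Big)^2+\frac{\log^2N}n.\tag{1}$$
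For $n\lesssim N/\log N$ there is no uniformly consistent estimator. Because $\iota=H(W,A)+H(W,Y)-H(W)-H(W,A,Y)$, its plug-in estimator satisfies
$$\sup_p\mathsf E_p(\hat\iota-\iota)^2\lesssim(k\ell m/n)^2+\Lambda^2/n\qquad\text{for }n\gtrsim k\ell m.\tag{2}$$

## 3 Estimating the strength of a causal relation

### 3.1 Efficiency at a fixed distribution

**Proposition 1 (Efficiency bound).** Let $p$ be strictly positive, and let $r=p/q$ on cells. Put
$$r_1(w,a)=\sum_yr(a,y)p(y\mid w),\quad r_2(w,y)=\sum_ar(a,y)p(a\mid w),\quad r_0(w)=\sum_ar_1(w,a)p(a\mid w).$$
The canonical gradient of $\kappa$ is
$$\varphi=\log r(A,Y)-r_1(W,A)-r_2(W,Y)+r_0(W)+1-\kappa ,$$
and $\mathsf{Var}(\varphi)\le16k$. At this fixed $p$, the plug-in estimator is asymptotically normal and efficient.

*Proof.* The derivative of $q(a',y')$ with respect to $p(w,a,y)$ is
$$1\{a'=a\}p(y'\mid w)+1\{y'=y\}p(a'\mid w)-p(a'\mid w)p(y'\mid w).$$
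The chain rule gives $\varphi$, and the delta method gives the last claim. By Jensen's inequality and Lemma 1, $\mathsf Er_j^2\le\sum qr^2\le k$ for $j=0,1,2$. Since $\log^2x\le x+x^{-1}-2$, also $\mathsf E\log^2r\le k$. Adding the four standard deviations gives the variance bound. ∎

### 3.2 A motivating example

The following example shows what this calculation misses.

**Example 1 (A light stratum).** Start with one stratum in which $A=Y\sim\text{Bernoulli}(\varepsilon)$. Then $p(1,1)=\varepsilon$ and $q(1,1)=\varepsilon^2$. Add a stratum of probability $4\varepsilon^2$ in which $(A,Y)$ is equally likely to be $(1,0)$ or $(0,1)$. Nobody in the new stratum has $A=Y=1$, yet $q(1,1)$ roughly doubles. Thus $\kappa$ falls by about $\varepsilon\log2$, while $\iota$ changes by $O(\varepsilon^2)$.

Our lower bounds place many light strata in one distribution, arranged so that their combined contribution cannot be estimated.

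### 3.3 Minimax risk

**Theorem 1 (Fixed exposure and outcome alphabets).** Fix $k$ and $\ell$. With constants depending only on $(k,\ell)$, for all $m\ge2$ and $n\ge Cm\log^5m$,
$$R_n\asymp\frac m{n\log m}.$$

With $m=\lceil\sqrt n\rceil$, Theorem 1 and (2) give the two rates quoted in the introduction.

**Theorem 2 (General alphabets).** For all $2\le k\le\ell$, $m\ge2$ and
$$n\ge C\Lambda^5(k\ell+V),\tag{3}$$
we have
$$\Big(\frac{k\ell}{n\Lambda}\Big)^2+e^{-C\sqrt{\log k}}\,\frac V{n\Lambda}\ \lesssim\ R_n\ \lesssim\ \Big(\frac{k\ell}n\Big)^2+\frac{\Lambda^2V}n .$$

The table gives $n$ times the minimax risk as $n\to\infty$, omitting the logarithmic and subpolynomial factors of Theorem 2.

| Alphabets | Marginal contrast $\kappa$ | Efficiency bound for $\kappa$ | Complete-data contrast $\iota$ |
|---|---|---|---|
| $k=2$ | $\ell+m$ | $\le32$ | $O(1)$ |
| $k=\ell$, $m\le k$ | $km^2$ | $\le16k$ | $O(1)$ |
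| $k=\ell$, $k\le m\le k^2$ | $k^3$ | $\le16k$ | $O(1)$ |
| $k=\ell$, $m\ge k^2$ | $km$ | $\le16k$ | $O(1)$ |

**Remark 1.** The function $q$ is continuous in $p$, and $p(a,y)^2\le q(a,y)\le1$. So $\kappa$ is continuous on the closed simplex, and $R_n$ is unchanged if only strictly positive $p$ are allowed. Proposition 1 and Theorem 2 can therefore be read in the same model. When $V/k$ exceeds the omitted factors, no estimator attains the efficiency bound uniformly over that model.

**Remark 2.** Marginalization does help in some regimes. Let $k=\ell\to\infty$, $m=k^2$ and $n=\lceil k^{7/2}\rceil$. Then $R_n\to0$ by Theorem 2. However, $\iota$ has no uniformly consistent estimator, because three of its four entropies have one and $H(W,A,Y)$ does not.

**Remark 3.** When the mediators are constant, Díaz's KL contrast for the direct path $A\to Y$ equals $\kappa$. Our lower bounds therefore apply to that path-specific parameter as well.

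## 4 Connection to induced matchings

Regard cells as edges between exposure levels and outcome levels. A matching in a graph is *induced* if no other edge of the graph joins two of its vertices. Suppose that each stratum is supported on its own induced matching. Redrawing the exposure then either reproduces the observed cell or produces a cell outside the graph. This keeps $q$ small on every edge at once, which is the situation exploited in Example 1.

**Definition 2.** Let $F(k)$ be the maximum of $\sum_w|G_w|^2$ over all bipartite graphs with $k$ vertices on each side and all partitions of their edges into induced matchings $G_1,G_2,\dots$.

The construction of Ruzsa and Szemerédi (1978), recalled in §A.3, gives $F(k)\gtrsim k^3e^{-C\sqrt{\log k}}$. Trivially $F(k)\le k^3$. The next theorem shows that induced matchings account for the whole difficulty of estimation in the interior of the third regime of the table.

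**Theorem 3 (Combinatorial characterization of the risk).** Fix $\delta\in(0,1/2)$. Let $k=\ell$ be sufficiently large in terms of $\delta$, let $k^{1+\delta}\le m\le k^{2-\delta}$, and let $n\ge k^4$. Then
$$\frac{F(k)}{n\log k}\ \lesssim\ R_n\ \lesssim\ \frac{F(k)\log^6n}n .$$

If $F(k)=fk^3$, then in an extremal graph the matchings of size at least $fk/2$ cover at least $fk^2/2$ edges. Hence, in the setting of Theorem 3 with $n=k^4$, the following are equivalent:

- $nR_n\ge k^3/(\log k)^{O(1)}$;
- some bipartite graph with $k$ vertices on each side has at least $k^2/(\log k)^{O(1)}$ edges, partitioned into induced matchings of size at least $k/(\log k)^{O(1)}$.

In this regime, replacing $e^{-C\sqrt{\log k}}$ in Theorem 2 by a power of $1/\log k$ is thus equivalent to a corresponding improvement of the Ruzsa–Szemerédi construction.

## 5 Estimators attaining the upper bounds

Reserve $n'=\lceil n/2\rceil$ observations. From the rest, take two disjoint training samples whose sizes are independent $\text{Poisson}(n/8)$ variables. If there are too few observations, report $0$. This happens with probability at most $4/n$ and adds at most $4\log^2k/n$ to the risk. We may therefore analyze the three samples as if they were independent and always available.

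In a training sample, let $N_w$ be the size of stratum $w$. Let $U_w(a,y)$ be the proportion of ordered pairs $(i,j)$ of distinct units in that stratum with $A_i=a$ and $Y_j=y$. Set $U_w=0$ if $N_w\le1$. The first pilot estimator of $q$ is
$$\tilde q=\frac8n\sum_wN_wU_w .\tag{4}$$
Count-weighted U-statistics of this kind are used in conditional independence testing (Canonne et al., 2018).

For Theorem 1 we correct the bias caused by singleton strata, adapting the Chebyshev method of Wu and Yang (2019). Let $L=\lceil(\log m)/4\rceil$ and let $T_L$ be the Chebyshev polynomial of degree $L$. Put
$$\Gamma(\lambda)=\frac{1-T_L(1-\lambda/L)}L,\qquad g(j)=\Gamma^{(j)}(0),\qquad \tilde q'=\frac8n\sum_w\{N_w-g(N_w)\}U_w .\tag{5}$$

Compute the chosen pilot on both training samples and clip its values to $[0,1]$. Let $\hat q$ be the average of the two results plus a constant $\xi\in(0,1]$. With $\hat H$ the plug-in entropy of $(A,Y)$ in the reserved sample, define
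$$\hat\kappa=-\hat H-\frac1{n'}\sum_{i=1}^{n'}\log\hat q(A_i,Y_i),$$
where the sum runs over the reserved sample. For Theorems 2 and 3 we use (4) with $\xi=1/(nk^2)$. For Theorem 1 we use (5) with $\xi=m/(n\log m)$.

## 6 Discussion

The KL causal influence is identified without positivity and has a small efficiency bound. Neither property guarantees that it can be estimated accurately, uniformly in the distribution. Marginalizing over the covariate can lower the sample size needed for consistency, but it can greatly raise the sample size needed for high precision.

Our results are worst-case statements for finite alphabets. The least favorable distributions have rare cells and small propensity scores, and we do not treat models that exclude these. Our comparison with $\iota$ keeps Díaz's intervention fixed and isolates the effect of marginalization. The measure of Janzing et al. (2013) also uses a different redraw and is not covered. Nothing here concerns Díaz's theorems on the covariance contrast.

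Theorem 1 is sharp up to constants, while Theorems 2 and 3 leave logarithmic gaps. We do not determine $F(k)$, and we prove the equivalence with induced matchings only in the regime of Theorem 3.

# Supplement

## A Proofs of results in the paper

### A.1 Accuracy of the estimators

Let $t(a,y)=\sum_wp(a\mid w)p(y\mid w)$, so that $\sum_{a,y}t(a,y)\le m$.

**Lemma 2.** At each cell, each pilot has mean squared error at most $bq+b^2$, where
$$b=\frac Cn\min\{1+t(a,y),\,u(a)+v(y)\}\ \text{ for (4)},\qquad b=\frac{Cm}{n\log m}\ \text{ for (5)}.$$
The same holds after clipping.

*Proof.* Write $\alpha_w=p(a\mid w)$, $\beta_w=p(y\mid w)$ and $M=\max_w\max(\alpha_w,\beta_w)$. The strata are independent, and $N_w$ is Poisson with mean $\lambda_w=np(w)/8$. Also $\mathsf E(U_w\mid N_w)=\alpha_w\beta_w1\{N_w\ge2\}$. The bias of (4) is therefore
$$-\frac8n\sum_w\alpha_w\beta_w\lambda_we^{-\lambda_w},$$
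which is at most $8t/n$ in absolute value.

Given $N_w=N\ge2$, the variable $(N-1)NU_w$ is a sum of indicators over ordered pairs of units. There are $4N(N-1)(N-2)$ ways for two such pairs to share exactly one unit, and each has joint probability at most $M\alpha_w\beta_w$. There are $2N(N-1)$ ways to share both units, and each has joint probability at most $\alpha_w\beta_w$. Thus
$$\mathsf{Var}(N_wU_w\mid N_w)\le4(N_wM+1)\alpha_w\beta_w .$$
The map $N\mapsto N1\{N\ge2\}$ is 2-Lipschitz, so the conditional mean has variance at most $4\lambda_w\alpha_w^2\beta_w^2$. Summing over strata,
$$\mathsf{Var}(\tilde q)\lesssim Mq/n+t/n^2 .\tag{6}$$
The claim for (4) follows because $M+\sqrt t+t\le3\min(1+t,u+v)$. Here we used $t\le u$ and $t\le uv$.

For (5), note that $g(0)=0$, $g(1)=1$ and $\mathsf Eg(N_w)=\Gamma(\lambda_w)e^{-\lambda_w}$. Hence the bias is
$$-\frac8n\sum_w\alpha_w\beta_w\Gamma(\lambda_w)e^{-\lambda_w}.$$
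We have $|T_L(1-\lambda/L)|\le1$ for $0\le\lambda\le2L$, and $|T_L(1-\lambda/L)|\le(2\lambda/L)^L\le e^\lambda$ for $\lambda>2L$. So the bias is at most $16m/(nL)$ in absolute value. Next,
$$0\le T_L^{(j)}(1)=\prod_{i=0}^{j-1}\frac{L^2-i^2}{2i+1}\le\frac{L^{2j}}{j!},$$
so $|g(j)|\le e^L\lesssim m^{1/4}$. Therefore $\mathsf{Var}(\tilde q'-\tilde q)\lesssim m^{3/2}/n^2$. Together with (6), this proves the claim. Clipping cannot increase the error. ∎

**Lemma 3.** Suppose $b\le K\xi$ at every cell, where $K\ge2$. For cells with $p>0$, let $d=\{\mathsf E\log^2(\hat q/q)\}^{1/2}$. Then
$$d\lesssim\sqrt{(b+\xi)/q}\,\log K,\qquad d\lesssim\log K+\log(2/p),\tag{7}$$
and, for $n\gtrsim k\ell$,
$$\mathsf E(\hat\kappa-\kappa)^2\lesssim\Big(\frac{k\ell}n\Big)^2+\frac{\log^2(K\ell)}n+\Big(\sum_{a,y}p\,d\Big)^2.\tag{8}$$

*Proof.* Put $B=b+\xi$ and $\Delta=\log(\hat q/q)$. By Lemma 2, $\mathsf E(\hat q-q)^2\le2(Bq+B^2)$. We have
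$$(\sqrt{\hat q}-\sqrt q)^2\le\min\{|\hat q-q|,\ (\hat q-q)^2/q\}.$$
Using the first term when $q<B$ and the second otherwise gives $\mathsf E(\sqrt{\hat q}-\sqrt q)^2\le4B$.

On the event $\hat q\ge q/4$, we have $|\Delta|\le4|\sqrt{\hat q/q}-1|$. On this event we also have $-\log4\le\Delta\le\log(2/p^2)$, by Lemma 1. Its contribution to $d$ therefore obeys both bounds in (7).

On the event $\hat q<q/4$, both pilots are below $q/2$, and $|\Delta|\le\log(q/\xi)$. Put $x=q/(8b)$. By Chebyshev's inequality, each pilot is below $q/2$ with probability at most $\min(1,1/x)$. The pilots are independent. So this event is either empty or contributes at most
$$\min(1,1/x)\log(8Kx)\lesssim\min(1,x^{-1/2})\log K$$
to $d$. This proves (7).

Let $\mathsf P_{n'}$ denote averaging over the reserved sample, and $\mathsf P$ averaging over $p$. Then
$$\hat\kappa-\kappa=-\{\hat H-H(A,Y)\}+(\mathsf P_{n'}-\mathsf P)\log(1/q)-\mathsf P_{n'}\Delta .$$
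The first term is controlled by (1). The second has variance $O(\log^2\ell/n)$, because $q\ge p^2$ and $\sum p\log^2p\lesssim\log^2(k\ell)$. For the third, condition on the training samples and apply Minkowski's inequality:
$$\mathsf E(\mathsf P_{n'}\Delta)^2\le\Big(\sum p\,d\Big)^2+\frac1{n'}\sum p\,d^2 .$$
The second bound in (7) gives $\sum p\,d^2\lesssim\log^2(K\ell)$. ∎

### A.2 Upper bounds in Theorems 1 and 2

By Cauchy–Schwarz and Lemma 1, every nonnegative function $\beta$ on cells satisfies
$$\sum p\sqrt{\beta/q}\le\Big(k\sum\beta\Big)^{1/2}.\tag{9}$$

For Theorem 1, $K$ is a constant. By (7) and (9), $(\sum p\,d)^2\lesssim k^2\ell m/(n\log m)$. Substituting in (8) gives the bound.

For Theorem 2 we may take $K=Cmk^2$, so $\log K\lesssim\Lambda$. By (9), $\sum p\sqrt{\xi/q}\le\sqrt{\ell/n}$. By (9) and the last inequality of Lemma 1,
$$\Big(\sum p\sqrt{b/q}\Big)^2\lesssim\frac{\min\{k(k\ell+m),\ \ell m^2\}}n\le\frac Vn .$$
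Now apply (7) and (8). ∎

### A.3 Lower bounds in Theorems 1 and 2

Assume (3) throughout. We always have $R_n\gtrsim1/n$. Indeed, if $W$ is constant and $A=Y$ is binary, then $\kappa=H(A)$ and (1) applies.

In this subsection put
$$L=\lceil2\log_2(\ell m)\rceil+2\asymp\Lambda,\qquad h=\frac1{48nL}.$$
Let $\nu_0,\nu_1$ be the distributions on $[0,L^2+1]$, and $c_0$ the constant, given by Lemma 7 in §B.

Call a cell *interior* if $a\ne0$ and $y\ne0$, and a *border* cell if exactly one coordinate is $0$. The formulas for $p(a,y)$, $q(a,y)$ and $\kappa$ make sense for any finite measure, and they are homogeneous of degree one. Both constructions below have the form $\mu_X=\mu_*+\omega_X$, with these properties.

1. The fixed probability measure $\mu_*$ puts mass $\varepsilon$ on interior cells and $1-\varepsilon$ on $(0,0)$, where $\varepsilon^2\le hV$.
2. The measure $\omega_X$ is supported on border cells, in strata not used by $\mu_*$. Its total mass is at most $\rho=CL^2\varepsilon^2$. The vector $X$ has at most $(\ell m)^2$ coordinates. Each coordinate $X_e$ sets the mass of its own point $(w,a,y)$ to $hX_e$, and all other masses are fixed.
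3. Write $q=q_*+q_\omega$ for the contributions of the two measures, and let
$$J(X)=\sum_{\text{interior}}p\log(1+q_\omega/q_*).$$
There are numbers $j_0,j_1$ with $j_1-j_0\ge c_0\varepsilon/2$ such that, when the coordinates of $X$ are i.i.d. from $\nu_i$, we have $|J-j_i|\le c_0\varepsilon/8$ with probability at least $7/8$.

**Lemma 4.** Properties 1–3 imply $R_n\gtrsim\varepsilon^2$.

*Proof.* By (3), $\varepsilon\le c'L^{-3}$, where $c'$ can be made arbitrarily small by enlarging the constant in (3). In particular $\varepsilon,\rho\le1/2$. Let $\rho_X$ be the mass of $\omega_X$, and let $\bar\mu_X=\mu_X/(1+\rho_X)$. For the unnormalized measure,
$$\kappa(\mu_X)=\kappa(\mu_*)-J(X)-(1-\varepsilon)\log\Big\{1+\frac{q_\omega(0,0)}{q_*(0,0)}\Big\}+\sum_{\text{border}}p\log\frac pq .$$
The third term is at most $4\rho$ in absolute value, since $q_*(0,0)\ge1/4$. The border sum is at least $\rho_X\log(\rho_X/2)$ by the log-sum inequality. It is at most $\rho_X\log(2k/\rho_X)$ by Jensen's inequality and Lemma 1. Normalization changes $\kappa$ by at most $\rho\log k$. Hence, for $c'$ small enough,
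$$|\kappa(\bar\mu_X)-\kappa(\mu_*)+J(X)|\le C\rho\log(2k/\rho)\le c_0\varepsilon/16 .\tag{10}$$
The last step uses $\rho=CL^2\varepsilon^2$, $\varepsilon\le c'L^{-3}$ and $\log k\lesssim L$.

Observe independent Poisson counts with means $2n\mu_X(w,a,y)$. By Lemma 7, the laws of these counts under the two priors are within total variation $(\ell m)^22^{-L}\le1/4$. So the two error probabilities of any test sum to at least $3/4$.

With probability at least $1-2/n\ge15/16$, the counts supply $n$ independent observations from $\bar\mu_X$. Suppose an estimator had error below $c_0\varepsilon/16$ with probability at least $7/8$ under every distribution. Compare it with $\kappa(\mu_*)-(j_0+j_1)/2$. By property 3 and (10), this gives a test whose error probabilities sum to at most $2(1/8+1/8+1/16)<3/4$, a contradiction. Thus $R_n\ge(c_0\varepsilon/16)^2/8$. ∎

**Lemma 5 (Construction from induced matchings).** Let $G\subseteq[k_0]\times[k_0]$ be partitioned into nonempty induced matchings $G_1,\dots,G_s$, where $k_0\le k-1$ and $s+k_0\le m$. Put $\Phi=\sum_w|G_w|^2$ and $\tau=\lfloor(\ell-1)/k_0\rfloor$. Then $R_n\gtrsim\tau\Phi/(n\Lambda)$.

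*Proof.* Since $R_n\gtrsim1/n$, we may assume that $\tau\Phi$ exceeds a large constant. Label $k_0\tau$ of the nonzero outcome levels by pairs $(z,i)\in[k_0]\times[\tau]$. Call the cell $(a,(z,i))$ *active of type $w$* if $(a,z)\in G_w$. Set $\varepsilon^2=h\tau\Phi$. Since $\Phi\le k_0^3$, we have $\varepsilon^2\le hV$.

Under $\mu_*$, stratum $w\in[s]$ has mass $|G_w|^2/\Phi$. It puts
$$\delta_w=|G_w|\sqrt{h/(\tau\Phi)}$$
on each active cell of type $w$. This uses a fraction $\varepsilon$ of its mass, and the rest goes to $(0,0)$.

Because the matchings are induced, no stratum of $\mu_*$ other than $w$ contains both coordinates of an active cell $e$ of type $w$. In stratum $w$, the exposure level of $e$ has mass $\tau\delta_w$ and its outcome level has mass $\delta_w$. Therefore
$$q_*(e)=\frac{\tau\delta_w^2}{|G_w|^2/\Phi}=h .$$

For each exposure level $a$ lying in $D_a\ge1$ active cells, give $\omega_X$ one new stratum. This stratum puts mass $hX_e$ on $(0,y)$ for each active cell $e=(a,y)$. It also puts mass $(16/c_0)(L^2+1)hD_a$ on $(a,0)$. There are $\tau|G|\le\tau\Phi$ active cells, so property 2 holds.

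For an active cell $e=(a,y)$ we now have $q_\omega(e)=\theta_ahX_e$. Here $\theta_a$ is the share of $(a,0)$ in its stratum, so $(1+c_0/16)^{-1}\le\theta_a\le1$. Consequently $J$ is within $c_0\varepsilon/16$ of
$$J_0=\sum_{e\text{ active}}p(e)\log(1+X_e).$$
By Lemma 7, the means $j_0,j_1$ of $J_0$ under the two priors satisfy $j_1-j_0\ge c_0\varepsilon$. Under either prior,
$$\mathsf{Var}(J_0)\lesssim\sum_ep(e)^2\le\varepsilon\max_w\delta_w\le\frac{\varepsilon^2}{\tau\sqrt\Phi}.$$
Chebyshev's inequality gives property 3, and Lemma 4 applies. ∎

**The term $\ell\min(k,m)^2$.** Taking $G$ to be a single edge gives $R_n\gtrsim\ell/(n\Lambda)$. This suffices when $\min(k,m)<4$.

Otherwise let $N=\lfloor\min(k,m)/4\rfloor$. By Behrend (1946), there is a set $D\subseteq[N]$ with no nontrivial three-term arithmetic progression and $|D|\ge Ne^{-C\sqrt{\log N}}$. Following Ruzsa and Szemerédi (1978), put
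$$G_w=\{(w+x,\ w+2x):x\in D\},\qquad w\in[N].$$
These matchings are disjoint, since an edge determines $x$ and $w$. If $(w+x,w+2x')$ is an edge of their union, with $x,x'\in D$, then $2x'-x\in D$. This forces $x=x'$, so the matchings are induced. Apply Lemma 5 with $k_0=3N$, $s=N$ and $\Phi=N|D|^2$ to get
$$R_n\gtrsim e^{-C\sqrt{\log k}}\,\frac{\ell\min(k,m)^2}{n\Lambda}.$$

**The term $km$.** Let $s=\lfloor(m-1)/(k-1)\rfloor$. If $s$ is below a large constant, then $km\lesssim\ell\min(k,m)^2$, and the previous bound suffices.

Otherwise let $\mu_*$ have one stratum, with mass $\sqrt{hs}$ on each cell $(a,a)$, $a\in[k-1]$, and the rest on $(0,0)$. Then $q_*(a,a)=hs$ and $\varepsilon^2=(k-1)^2hs\asymp hkm$.

For each $a\in[k-1]$ and $i\in[s]$, give $\omega_X$ a new stratum with mass $hX_{ai}$ on $(a,0)$ and mass $h$ on $(0,a)$. Properties 1 and 2 hold. With $f(x)=x/(1+x)$,
$$J=\frac\varepsilon{k-1}\sum_{a=1}^{k-1}\log\Big\{1+\frac1s\sum_{i=1}^sf(X_{ai})\Big\}.$$
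A rational function of this form also drives the lower bound of Zeng et al. (2024).

Take $j_i=\varepsilon\log(1+\int f\,d\nu_i)$. Lemma 7 gives $j_1-j_0\ge c_0\varepsilon/2$. Since $0\le f\le1$, we have $\mathsf E|J-j_i|\le\varepsilon/\sqrt s$ under the $i$th prior. Markov's inequality gives property 3, and hence $R_n\gtrsim km/(n\Lambda)$.

For fixed $k$ and $\ell$ we have $\Lambda\asymp\log m$, and the hypothesis of Theorem 1 implies (3). This construction therefore proves the lower bound in Theorem 1 for large $m$. For bounded $m$, use $R_n\gtrsim1/n$.

**The term $(k\ell/n)^2$.** When $W$ is constant, $H(A,Y)=H(A)+H(Y)-\kappa$. By (1) and $n\ge\ell$,
$$\Big(\frac{k\ell}{n\log(k\ell)}\Big)^2\lesssim R_n+\Big(\frac\ell{n\log\ell}\Big)^2+\frac{\log^2\ell}n\lesssim R_n+\frac\ell{n\log\ell}.$$
The single-edge bound, applied in the submodel $m=2$, shows that the last term is $O(R_n)$. This completes the proofs of Theorems 1 and 2. ∎

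### A.4 Theorem 3

We use the theorem of Motzkin and Straus (1965) in the following form. Suppose a graph has independence number $s$ and nonnegative vertex weights $x_e$. Then the sum of $x_ex_{e'}$ over ordered pairs of equal or adjacent vertices is at least $(\sum_ex_e)^2/s$.

**Lemma 6 (Extracting induced matchings from a distribution).** Let $k=\ell$. Let $G$ be a set of cells on which $p$ is positive and on which $p$ and $q$ each vary by a factor of at most two. Then
$$\sum_G\frac p{\sqrt q}\le\sqrt{128F(k)}.$$

*Proof.* Say that cells $(a,y)$ and $(a',y')$ of $G$ *conflict* if $(a,y')\in G$ or $(a',y)\in G$. Cells that share a coordinate conflict. A set in which no two distinct cells conflict is exactly an induced matching of $G$.

Let $G'\subseteq G$ be nonempty, and let $s$ be the largest size of such a matching inside $G'$. Apply Motzkin–Straus to the conflict graph on $G'$, with weights $p(a,y\mid w)$. A union bound over the two kinds of conflict gives
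$$\frac{p(G'\mid w)^2}s\le2\sum_{(a,y)\in G}p(a\mid w)p(y\mid w).$$
Averaging over $w$ and using Jensen's inequality, $p(G')^2\le2s\,q(G)$.

If $|G'|\ge|G|/2$, then $p(G')\ge p(G)/4$, and so $s\ge p(G)^2/\{32q(G)\}$. Starting from $G'=G$, remove matchings of at least this size until half of $G$ is gone. They are induced in $G$, and hence in their own union. Therefore
$$F(k)\ge\frac{|G|\,p(G)^2}{64\,q(G)}.$$
Finally, $q\ge q(G)/(2|G|)$ on $G$, so $\sum_Gp/\sqrt q\le p(G)\sqrt{2|G|/q(G)}$. ∎

**Upper bound.** Use the estimator of Theorem 2, for which $\log K\lesssim\log n$ and $b+\xi\lesssim(1+t)/n$. By the second bound in (7), cells with $p\le1/n$ contribute $O(k^2\log n/n)$ to $\sum p\,d$.

The other cells have $p>n^{-1}$ and $q>n^{-2}$. They split into $O(\log^2n)$ sets to which Lemma 6 applies. By the first bound in (7) and by (9), they contribute at most a constant times
$$\frac{\log n}{\sqrt n}\Big(\sum_{p>1/n}\frac p{\sqrt q}+\sum p\sqrt{\frac tq}\Big)\lesssim\frac{\log n}{\sqrt n}\Big(\sqrt{F(k)}\log^2n+\sqrt{km}\Big).$$
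For large $k$ we have $km\le k^{3-\delta}\le F(k)$. Substituting in (8) and using $n\ge k^4$ proves the upper bound.

**Lower bound.** Take an extremal partition for $F(k-1)$ and discard the matchings of size below $F(k-1)/(2k^2)$. The graph has at most $k^2$ edges, so the remaining matchings have $\Phi\ge F(k-1)/2$. Their number is $s\le2k^4/F(k-1)=k^{1+o(1)}$. For large $k$, we have $s+k\le m$, and (3) holds. Lemma 5 gives $R_n\gtrsim F(k-1)/(n\log k)$.

It remains to compare $F(k-1)$ with $F(k)$. Deleting a vertex from each side removes at most $2k$ edges, and each removal lowers $\sum_w|G_w|^2$ by at most $2k$. Hence $F(k)\le F(k-1)+4k^2\lesssim F(k-1)$. ∎

## B Auxiliary results

The next lemma is an explicit version of the moment-matching priors of Wu and Yang (2016). It uses their device of dividing a measure by $x$ and adding an atom at zero.

**Lemma 7.** There is a constant $c_0>0$ such that, for every integer $L\ge1$, there are distributions $\nu_0,\nu_1$ on $[0,L^2+1]$ with the following properties.

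1. $\int f\,d\nu_1-\int f\,d\nu_0\ge c_0$, both for $f(x)=x/(1+x)$ and for $f(x)=\log(1+x)$.
2. $\int\log^2(1+x)\,d\nu_i\le C$ for $i=0,1$.
3. The two mixtures $\int\text{Poisson}\{x/(24L)\}\,d\nu_i(x)$ are within total variation $2^{-L}$.

*Proof.* For $-L\le j\le L$, let $x_j=j^2+1$ and $\gamma_j=\binom{2L}{L+j}/\binom{2L}L\le1$. Each even $j$ contributes mass $\gamma_j/(4x_j)$ to $\nu_1$ at $x_j$. Each odd $j$ does the same for $\nu_0$. Put the remaining mass at zero, which is possible because $\sum_{j\in\mathbb Z}1/(j^2+1)<4$. Property 2 follows from $\sum_j\log^2(j^2+2)/(j^2+1)<\infty$.

If $f(0)=0$, then
$$\int f\,d(\nu_1-\nu_0)=\frac14\sum_{j=-L}^L(-1)^j\gamma_j\frac{f(x_j)}{x_j}.$$
For $f(x)=x^r$ with $1\le r\le L$, this is a multiple of the $2L$th finite difference of a polynomial in $j$ of degree below $2L$. So the first $L$ moments agree.

For $f_s(x)=x/(x+s)$ and $z=1+s$, partial fractions give
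$$\int f_s\,d(\nu_1-\nu_0)=\frac14\sum_{j=-L}^L\frac{(-1)^j\gamma_j}{j^2+z}=\frac1{4z\prod_{i=1}^L(1+z/i^2)}\ge\frac{e^{-2z}}{4z}.$$
Property 1 follows from the case $s=1$ and from the identity $\log(1+x)=\int_1^\infty f_s(x)\,ds/s$.

Finally, expand the Poisson probabilities as
$$e^{-\lambda}\frac{\lambda^j}{j!}=\sum_{r\ge j}(-1)^{r-j}\binom rj\frac{\lambda^r}{r!}.$$
Terms with $r\le L$ cancel between the two mixtures, and $\lambda\le L/12$ on the supports. The total variation is therefore at most
$$\sum_{r>L}\frac{(L/6)^r}{r!}\le\sum_{r>L}(e/6)^r\le2^{-L}.$$
∎
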